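\documentclass{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{open}{Open Problems}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cclass}[1]{\ensuremath{\mathord{\rm #1}}}

\title{The impartial two-coloring game is PSPACE-complete on uncolored trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \textsc{Proper $k$-coloring}, two players take turns extending a proper partial $k$-coloring of a graph by one vertex, and the last player to move wins. Beaulieu, Burke and Duch\^ene proved that this game is \cclass{PSPACE}-complete on general graphs in which some vertices are painted in advance. We prove that with two colors it is \cclass{PSPACE}-complete on trees with no painted vertex, even on trees of pathwidth at most three. For every fixed $k$, we deduce \cclass{PSPACE}-completeness on uncolored graphs of treewidth at most $3k$. In contrast, known strategies imply that parity decides the game on uncolored trees when $k\geq 4$. The case of three colors on uncolored trees is left open.
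\end{abstract}

\maketitle

\section{Introduction and Background}

This paper is about the most basic impartial coloring game. Two players share a palette and build a proper coloring of a graph, one vertex per turn, for as long as they can. We ask how hard it is to find the winner when play begins on a blank graph of very simple shape.

\begin{definition}
A position of \textsc{Proper $k$-coloring} is a graph in which some vertices are painted with colors from $\{1,\ldots,k\}$, adjacent painted vertices having different colors. A move paints one more vertex while keeping this property. A player who has no move loses. The position is \emph{uncolored} if no vertex is painted.
\end{definition}

Beaulieu, Burke and Duch\^ene \cite{BBD} showed that the game is \cclass{PSPACE}-complete for every $k$. Their hard positions contain arbitrary graphs, and each unpainted vertex has $k-1$ neighbors painted in advance. Our main result, Theorem \ref{main}, removes both features for $k=2$: the game is \cclass{PSPACE}-complete on uncolored trees.

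In section \ref{forks}, we compute Grundy values on paths and on paths with a forked end. In section \ref{hubs}, we attach these pieces to a common vertex and use them as gadgets. Section \ref{onePainted} simulates \textsc{Undirected Edge Geography} on a tree with one painted vertex, played alongside a Nim heap. Section \ref{uncolored} eliminates the painted vertex and the heap. Section \ref{moreColors} treats every fixed $k$: the game is \cclass{PSPACE}-complete on uncolored graphs of treewidth at most $3k$, while parity decides it on uncolored graphs of treewidth at most $k/3-1$.

The remainder of this section fixes notation and reviews earlier work.

\subsection{Combinatorial Game Theory Basics}

We follow \cite{Win}. A position is in $\N$ if the player to move can force a win, and in $\PP$ otherwise. Its Grundy value, or simply its \emph{value}, is the least nonnegative integer that is not the value of one of its options. Thus every move changes the value, and the $\PP$-positions are those of value $0$. The value of a sum of games is the nim-sum (bitwise exclusive or, written $\oplus$) of their values. A Nim heap of size $z$ has value $z$, so a position has value $z$ exactly when its sum with that heap is in $\PP$. By induction, the value of a coloring position is at most its number of unpainted vertices.

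In \textsc{Undirected Edge Geography}, a token sits on a vertex of an undirected graph. A move slides the token along an edge and deletes that edge, and a player who cannot move loses. Fraenkel, Scheinerman and Ullman \cite{FSU} proved that deciding the winner is \cclass{PSPACE}-complete.

Played from an uncolored graph, \textsc{Proper $k$-coloring} is the achievement game of Harary and Tuza \cite{HT}, who studied paths, cycles and the Petersen graph. Further families are solved by symmetry in \cite{BBD}, where caterpillars and some complete trees are posed as open cases. For $k=1$ the game is \textsc{Node-Kayles}, which Schaefer \cite{Sch} proved \cclass{PSPACE}-complete. The reduction of \cite{BBD} starts from that game. Bonnet \cite{Bon} lists its complexity on trees and on planar graphs as open. More is known for partisan placement games: see \cite{BH} for \textsc{Col} on planar graphs, \cite{BHHH} for distance games, and \cite{DK} for \textsc{Fjords} on partly colored trees.

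Two ingredients of our proof have precedents. Answering each unintended move with a quick win goes back to Schaefer \cite{Sch}. Bonnet's reduction for \textsc{Arc Kayles} \cite{Bon} obtains such answers from a special vertex whose removal leaves components of known value, and our hubs play a similar role. In our reduction, the location of the Geography token is stored in the nim-sum of these components, so the tree does not need to contain the Geography graph.

\section{Paths and Forks}
\label{forks}

Until section \ref{moreColors} there are two colors, and $\bar\gamma$ denotes the color other than $\gamma$. An unpainted vertex is \emph{free}, \emph{tinted} or \emph{dead} when two, one or no colors are available for it. A move that makes a vertex dead \emph{kills} it. To \emph{tint} a free vertex is to attach a painted leaf to it.

The values on paths are known. The uncolored case is in \cite{BBD}, and all three cases occur in the contest problem \cite{ARC}. We include the short proof.

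\begin{prop}
\label{paths}
A path of $n\geq 0$ unpainted vertices has the following value.
\begin{enumerate}
\item[(a)] If it joins two painted vertices: $1$ if their colors agree, and $0$ otherwise.
\item[(b)] If it hangs from one painted vertex: $n$.
\item[(c)] If it stands alone: $n \bmod 2$. Its options then have the values $i\oplus(n-1-i)$, $0\leq i<n$, all of the parity of $n-1$.
\end{enumerate}
\end{prop}

\begin{proof}
We use induction on $n$. In (a), let $\beta$ be the claimed value. Every move leaves two paths whose values have nim-sum $\beta\oplus1$, and a move exists when $\beta=1$. In (b), the options have values $n-1$ and $j, j\oplus 1$ for $0\leq j\leq n-2$. These are exactly $0,\ldots,n-1$. In (c), the values of the options come from (b), and they include $0$ when $n$ is odd.
\end{proof}

\begin{definition}
Take a vertex $\kappa$ with $m$ pendant leaves and a pendant path of $s$ vertices, called the \emph{handle}, all unpainted. To \emph{close} the handle is to join its far end to a painted vertex $z$. If $s=0$, then $z$ is joined to $\kappa$. We name three values.
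\begin{itemize}
\item $U_m(s)$: the vertex $\kappa$ is tinted so that it can only take the color $\alpha$, and the handle is not closed.
\item $A_m(s,b)$: the same position, with the handle closed. Here $b=1$ if $z$ has color $\alpha$, and $b=0$ otherwise.
\item $F(s)$: there are $m=2$ leaves, the handle is closed, and there is no other painted vertex.
\end{itemize}
\end{definition}

Proposition \ref{paths} gives $U_0(s)=s+1$ and $A_0(s,b)=b\oplus1$.

\begin{prop}
\label{values}
Let $m\in\{1,2\}$.
\begin{enumerate}
\item[(a)] $A_m(s,b)$ equals $b\oplus(m-1)$ if $s\neq b$, and $b\oplus(m-1)\oplus2$ if $s=b$.
\item[(b)] $F(0)=3$, $F(1)=2$, and $F(s)=s+2$ for $s\geq2$.
\item[(c)] For $s\geq 2$, the pair $(U_1(s),U_2(s))$ equals $(s-1,s-2)$ if $s$ is even, and $(s+2,s+1)$ if $s$ is odd.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Put $q=b\oplus(m-1)$ and use induction on $m+s$. If $(s,b)=(0,1)$, then $\kappa$ is dead and the value is $m\bmod 2=q$. Otherwise the options are:
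\begin{equation}
\label{optionsA}
\begin{array}{ll}
\text{paint $\kappa$:} & q\oplus1,\\
\text{paint a leaf with $\alpha$:} & s\oplus(m-1),\\
\text{paint a leaf with $\bar\alpha$:} & A_{m-1}(s,b),\\
\text{paint a handle vertex:} & A_m(s',b')\oplus b\oplus b'\oplus1, \text{ where } s'<s.
\end{array}
\end{equation}
The last two lines only give $q\oplus1$ or $q\oplus3$. If $s\neq b$, then $q$ is absent, so the value is $q$. If $s=b$, then $q$ and $q\oplus 1$ are present and $q\oplus2$ is absent. This settles the case $q=0$. For $q=1$ we also need an option of value $2$. The option $A_1(0,0)=2$ is reached by a leaf move when $(m,s)=(2,0)$, and by the handle move when $(m,s)=(1,1)$.

(b) We have $F(0)=A_2(0,0)=3$. For $s\geq1$, painting $\kappa$ gives $0$ and $1$, and painting a leaf gives $A_1(s,0)$ and $A_1(s,1)$. The handle gives $F(s-1)$, together with $F(i)$ and $F(i)\oplus1$ for $i\leq s-2$. The set of values is $\{0,1,3\}$ for $s=1$ and, by induction, $\{0,\ldots,s+1\}$ for $s\geq2$.

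(c) Painting $\kappa$, painting a leaf with $\alpha$, and painting a leaf with $\bar\alpha$ give respectively
\[
s\oplus(m\bmod2),\qquad (s\bmod 2)\oplus(m-1),\qquad U_{m-1}(s).
\]
The handle gives $A_m(i,b)\oplus(s-1-i)$ for $0\leq i<s$ and $b\in\{0,1\}$.

Let $s$ be even. The terms with $i\geq2$ give exactly $0,\ldots,s-3$. Those with $i\leq1$ give $(s-2)\oplus(m-1)$ and $(s-2)\oplus(m-1)\oplus3$. For $m=1$ the displayed values are $s+1,0,s+1$, so the least missing value is $s-1$. For $m=2$ they are $s,1,s-1$, so it is $s-2$.

Let $s$ be odd. The terms with $i\geq2$ give exactly $0,\ldots,s-2$. Painting $\kappa$ and the term $(i,b)=(0,1)$ together give $s-1$ and $s$. The only options that can exceed $s$ are $U_{m-1}(s)$ and the two terms with $i=b$, and these two terms have the parity of $m-1$. Since $U_0(s)=s+1$, we get $U_1(s)=s+2$, and then $U_2(s)=s+1$.
\end{proof}

\begin{definition}
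For $\ell\geq2$, the \emph{fork} $D_\ell$ is the uncolored tree made of a center $\kappa$, two leaves adjacent to $\kappa$, and a handle $v_0,\ldots,v_{\ell-1}$, where $v_0$ is adjacent to $\kappa$. The uncolored path on $\ell$ vertices is denoted by $P_\ell$.
\end{definition}

Whichever color is used, the options of $D_\ell$ have the values
\begin{equation}
\label{optionsD}
\ell \ \text{ (at $\kappa$)},\qquad U_1(\ell)\ \text{ (at a leaf of $\kappa$)},\qquad F(i)\oplus(\ell-1-i)\ \text{ (at $v_i$)}.
\end{equation}

\begin{prop}
\label{forkValues}
The forks $D_2$, $D_3$, $D_4$ have values $0$, $0$, $1$, and $D_\ell$ has value $\ell\bmod2$ for $\ell\geq6$. If $\ell$ is even, then:
\begin{enumerate}
\item[(a)] the only moves to even values are at $\kappa$, giving $\ell$, and at $v_0$ or $v_1$, giving $(\ell-2)\oplus2$;
\item[(b)] any power of two greater than $\ell$ is greater than the value of every option.
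\end{enumerate}
\end{prop}

\begin{proof}
For $i\geq2$, the move at $v_i$ gives $(i+2)\oplus(\ell-1-i)$, which has the parity of $\ell+1$. Also, $U_1(\ell)$ is always odd.

Let $\ell$ be even. The moves at $v_0$ and $v_1$ give $3\oplus(\ell-1)=2\oplus(\ell-2)$, which proves (a). This number is $0$ only for $\ell=4$, and the options of $D_4$ have the values $0,3,4,5$. Part (b) holds because each value in \eqref{optionsD} is a nim-sum of numbers at most $\ell+1$.

For odd $\ell\geq7$, the move at $v_{(\ell-3)/2}$ gives $0$. The odd values are $\ell$, $\ell+2$, $3\oplus(\ell-1)$ and $2\oplus(\ell-2)$, and none of them is $1$. Finally, the options of $D_3$ have the values $1,3,4,5$.
\end{proof}

Note that $(\ell-2)\oplus2$ equals $\ell$ if $\ell\equiv2\pmod4$, and $\ell-4$ if $\ell\equiv0\pmod4$.

\section{Hubs and Blockers}
\label{hubs}

We now attach many small trees to one vertex and follow two nim-sums.

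\begin{definition}
Fix an unpainted vertex $h$ of a partly painted tree, called the \emph{hub}. The components left by deleting $h$ are the \emph{branches}. The \emph{root} of a branch is its vertex adjacent to $h$. For a branch $B$ and a color $\gamma$ available at $h$, let
\begin{itemize}
\item $x(B)$ be the value of $B$ on its own,
\item $y_\gamma(B)$ be the value of $B$ once $h$ is painted with $\gamma$,
\item $w_\gamma(B)=x(B)\oplus y_\gamma(B)$.
\end{itemize}
A Nim heap played alongside the tree has $x$ and $y_\gamma$ equal to its size, and $w_\gamma=0$. Let $X$, $Y_\gamma$, $W_\gamma$ be the nim-sums of these quantities over the branches and the heap, if there is one. We omit $\gamma$ when $h$ is tinted or when the color does not matter.

The \emph{difference} of a move from $B$ to $B'$, in a branch or in the heap, is $x(B)\oplus x(B')$. A \emph{$d$-blocker} is an uncolored branch in which painting the root has difference $d$.
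\end{definition}

While $h$ is unpainted, it places no restriction on the other moves. Each such move has a nonzero difference $d$ and replaces $X$ by $X\oplus d$. If $h$ is dead, the whole position has value $X$. Painting $h$ with $\gamma$ leaves the value $Y_\gamma=X\oplus W_\gamma$.

\begin{prop}
\label{block}
Suppose that the hub is tinted.
\begin{enumerate}
\item[(a)] If there is an $X$-blocker, then the position is in $\N$.
\item[(b)] Suppose that $X=0$, that $W\neq0$, and that there are at least two $d$-blockers whenever $d$ is the difference of a legal move. Then the position is in $\PP$.
\end{enumerate}
\end{prop}

\begin{proof}
For (a), paint the root of the blocker with the color available at the hub. This kills the hub and makes $X=0$. For (b), painting the hub leaves the value $W\neq0$. A move of difference $d$ that kills the hub leaves the value $d\neq0$. Any other move of difference $d$ leaves $X=d$ and at least one $d$-blocker, so (a) applies.
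\end{proof}

As branches, $P_\ell$ is rooted at an end and $D_\ell$ at its center. We write $D'_\ell$ for the fork rooted at $v_{\ell-1}$. Then $y(P_\ell)=\ell$, $y(D_\ell)=U_2(\ell)$ and $y(D'_\ell)=F(\ell)$, and section \ref{forks} gives the following table.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Branch & $x$ & $d$-blocker for $d=$ & $w$\\ \hline
$P_\ell$, $\ell$ odd & $1$ & $\ell$ & $\ell-1$\\ \hline
$P_\ell$, $\ell$ even & $0$ & $\ell-1$ & $\ell$\\ \hline
$D_\ell$, $\ell$ even, $\ell\neq4$ & $0$ & $\ell$ & $\ell-2$\\ \hline
$D_\ell$, $\ell$ odd, $\ell\geq7$ & $1$ & $\ell-1$ & $\ell+2$\\ \hline
$D'_2$ & $0$ & $2$ & $4$\\ \hline
$D'_3$ & $0$ & $4$ & $5$\\ \hline
$D'_4$ & $1$ & $4$ & $7$\\ \hline
\end{tabular}
\end{center}

To represent an edge in Geography, we need a branch that can change $X$ by a prescribed amount, once only, without changing $W$.

\begin{definition}
For a positive multiple $d$ of $8$, the \emph{edge gadget} $E_d$ is the fork $D_{d+4}$ rooted at $\rho=v_{d+2}$, the neighbor of the far end of its handle. It has $d+7$ vertices.
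\end{definition}

\begin{prop}
\label{edge}
Let $E_d$ be a branch at a tinted hub.
\begin{enumerate}
\item[(a)] $x(E_d)=0$ and $w(E_d)=d+3$.
\item[(b)] The moves in $E_d$ whose difference is a multiple of $8$ are those at $v_0$ and $v_1$, and their difference is $d$. At each of these vertices, exactly one color preserves $w$. After such a $w$-preserving move we call the gadget \emph{spent}.
\item[(c)] In a spent gadget, every move whose difference is a multiple of $8$ kills the hub or changes $w$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\alpha$ be the color left for $\rho$ when the hub is painted. Let $\ell=d+2$ be the number of vertices between $\kappa$ and $\rho$. Thus $\ell\geq10$ and $\ell\equiv2\pmod 4$.

(a) Proposition \ref{forkValues} gives $x(E_d)=0$. To find $y(E_d)$, we restrict $\rho$ to $\alpha$ and list the options.
\begin{itemize}
\item Painting $\rho$ gives $1\oplus F(\ell)=\ell+3$.
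\item Painting the leaf of $\rho$ with $\alpha$ leaves $D_\ell$, of value $0$. Painting it with $\bar\alpha$ gives $F(\ell+1)=\ell+3$.
\item Painting $\kappa$ gives $A_1(\ell,b)=b$, for both $b=0$ and $b=1$.
\item Painting $v_j$ with $j<\ell$ gives $F(j)\oplus A_1(\ell-1-j,b)$, for both values of $b$. For $j\leq\ell-3$ we obtain exactly $2,\ldots,\ell-1$. For $j=\ell-2$ and $j=\ell-1$ we obtain $\ell-1$ and $\ell$.
\item Painting a leaf of $\kappa$ gives $0$ or $1$, as we now check.
\end{itemize}
In the last case, $\kappa$ and $\rho$ are both tinted and each has one unpainted leaf. Let $b=1$ if their available colors agree, and $b=0$ otherwise. Painting $\kappa$ or $\rho$ gives $1\oplus A_1(\ell,b)=b\oplus1$. Painting a leaf gives $A_1(\ell+1,b\oplus1)=b\oplus1$ or $U_1(\ell)=\ell-1$. Painting a vertex between $\kappa$ and $\rho$ gives $A_1(i,b_1)\oplus A_1(j,b_2)$ with $b_1\oplus b_2=b\oplus1$, which has the parity of $b\oplus1$. So this position has value $b$.

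The options therefore have the values $0,\ldots,\ell$ and $\ell+3$. Hence $y(E_d)=\ell+1=d+3$.

(b) By Proposition \ref{forkValues}(a), the even differences are $d+4$, at $\kappa$, and $d$, at $v_0$ and $v_1$. Painting $v_j$ with $j\leq1$ cuts the gadget in two. The piece containing $\kappa$ contributes equally to $x$ and $y$. Let $i=d+1-j$ be the number of vertices between $v_j$ and $\rho$. The piece containing $\rho$ contributes $i+2$ to $x$ and $A_1(i,b)=b$ to $y$, where $b=1$ exactly when $v_j$ has color $\alpha$. So $w=(i+2)\oplus b$. Since $i+2\in\{d+2,d+3\}$, exactly one choice of $b$ gives $d+3$.

(c) The piece containing $\kappa$ has at most four unpainted vertices, so its moves have differences less than $8$. Consider a move in the other piece that does not kill the hub. It preserves $w$ only if it changes $x$ and $y$ by the same nim-summand. By \eqref{optionsA}, the change in $y$ is $1$ or $3$, unless the leaf of $\rho$ is painted with $\alpha$. That move takes the contribution to $y$ from $b$ to $i$, and the contribution to $x$ from $i+2$ to $b$. These two changes are different.
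\end{proof}

\section{Trees with One Painted Vertex}
\label{onePainted}

For an uncolored tree $R$ and a vertex $v$, let $t(R,v)$ be the value of $R$ after tinting $v$. We build a tree in which one such value encodes a game of Geography and another is known in advance.

Let $(H,u_0)$ be an instance of \textsc{Undirected Edge Geography}, with the token on $u_0$. By adding a disjoint edge if necessary, we assume that $H$ has an even number of edges. Let $n$ be its number of vertices.

Set $\lambda(u_0)=0$ and label the other vertices one at a time. Each $\lambda(u)$ is the least multiple of $8$ that is not a nim-sum of three earlier labels, with repetitions allowed. The labels are then distinct and at most $8n^3$, and for $u\neq u'$ the number $\lambda(u)\oplus\lambda(u')$ determines the pair $\{u,u'\}$. Let $M\geq8$ be the least power of two exceeding all labels. Put $L=4M$ and
\begin{align*}
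S&=\{M+2+\lambda(u): u\in V(H)\},\\
C&=\{d \text{ odd}: 0<d<L\}\cup\{d\text{ even}: 0<d<2M,\ d\notin S\}.
\end{align*}
The elements of $S$ lie between $M$ and $2M$ and are congruent to $2$ modulo $8$. The set $C$ contains $1,\ldots,M-1$.

\begin{definition}
\label{defR}
The uncolored tree $R$ has a hub $r$ and the following branches:
\begin{itemize}
\item six copies of $P_\ell$ for each $1\leq\ell\leq L$;
\item six copies of $D'_3$, and six copies of $D_\ell$ for each even $\ell\in C\setminus\{4\}$;
\item one gadget $E_{\lambda(u)\oplus\lambda(u')}$ for each edge $uu'$ of $H$;
\item one more path $P_e$, omitted if $e=0$, where $e$ is the nim-sum of the numbers $\lambda(u)\oplus\lambda(u')$ over all edges $uu'$.
\end{itemize}
\end{definition}

By the table, $R$ has at least six $d$-blockers for every $d\in C$. It also has $X=W=0$. Indeed, the groups of six cancel, and the other branches have $x=0$. Moreover, $w(E_d)=d\oplus3$ and the number of gadgets is even, so their total contribution to $W$ is $e$, which $P_e$ cancels.

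Call a branch or heap \emph{quiet} if the differences of all its moves lie in $C$. A heap of size less than $M$ is quiet. So is a branch with fewer than $M$ vertices, however it is painted; this covers $D'_3$ and the edge gadgets. The uncolored paths of $R$ are quiet by Proposition \ref{paths}(c). Its uncolored forks $D_\ell$ are quiet by Proposition \ref{forkValues}: their differences are less than $2M$, and the even ones are equal to $\ell$ or divisible by $4$.

\begin{prop}
\label{geography}
We have $t(R,r)=M+2$ if and only if $(H,u_0)$ is in $\PP$.
\end{prop}

In the proof, the blockers force the players to keep $X$ in $S$, and the heap forces them to keep $W=0$. Only Geography moves do both.

\begin{proof}
Tint $r$ and add a heap of size $M+2$. Call a later position \emph{regular at $u$} if $r$ is unpainted, the heap still has size $M+2$, each branch is uncolored or a spent gadget, and $X=M+2+\lambda(u)$. In such a position $r$ is tinted, $W=0$, and all branches are quiet. It represents the Geography position with the token on $u$ and with the edges of the spent gadgets deleted. The initial position is regular at $u_0$.

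From a position regular at $u$, a move is \emph{intended} if it spends the gadget of an edge $uu'$. By Proposition \ref{edge}(b), such a move exists for every remaining edge at $u$, and the result is regular at $u'$. We show that all other moves lead to $\N$-positions. The proposition then follows by induction on the number of remaining edges.

Painting $r$ leaves the value $Y=X\neq0$. A move that kills $r$ has a difference $d\in C$, so it leaves the value $X\oplus d\neq0$. Now consider an unintended move that leaves $r$ tinted. Let $d$ be its difference and put $X'=X\oplus d$. For a move in a branch we have $d\in C$, and hence $X'\in C\cup S$. For a move reducing the heap to size $z$ we have $X'=z\oplus\lambda(u)$. This is less than $M$ if $z<M$, and congruent to $0$ or $1$ modulo $8$ otherwise, so $X'\in C\cup\{0\}$. There are three cases.

\emph{Case 1: $X'=0$.} The move was in the heap, so $W$ is still $0$. The opponent wins by painting $r$.

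\emph{Case 2: $X'\in C$.} The opponent wins by Proposition \ref{block}(a).

\emph{Case 3: $X'=M+2+\lambda(u')$ for some $u'\neq u$.} The move was in a branch, and $d=\lambda(u)\oplus\lambda(u')$ is a multiple of $8$ with $8\leq d\leq M-8$. Paths have only odd differences, and $D'_3$ has only differences less than $8$. By Proposition \ref{forkValues}(a), the move is one of the following.
\begin{itemize}
\item It is at the center of a branch $D_d$. Then $w$ goes from $d-2$ to $0$.
\item It is at $v_j$, with $j\leq1$, in a branch $D_{d+4}$. Then $w$ goes from $d+2$ to $F(j)\oplus A_2(j,b)$ for some $b$, which is at most $3$.
\item It is in a spent gadget. Then $w$ changes, by Proposition \ref{edge}(c).
\item It is in an uncolored gadget. By Proposition \ref{edge}(b) this gadget is $E_d$, so its edge is $uu'$. As the move is unintended, $w$ changes.
\end{itemize}
In each case we now have $W\neq0$, and the branch just played has fewer than $M$ vertices. The opponent reduces the heap to size $\lambda(u')$. This makes $X=0$ and leaves $W$ unchanged. The heap and all branches are now quiet, and each element of $C$ still has at least five blockers. By Proposition \ref{block}(b), the opponent has moved to a $\PP$-position.
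\end{proof}

Choose one copy of $P_L$ in $R$, and let $p$ be the neighbor of its end farthest from $r$.

\begin{prop}
\label{known}
We have $t(R,p)=L-3$, whatever the outcome of $(H,u_0)$.
\end{prop}

\begin{proof}
Tint $p$ and keep $r$ as the hub, which is now free. The branch containing $p$ has $x=U_1(L-2)=L-3$, and $y_\gamma=A_1(L-2,b)\leq1$ for some $b$. Add a heap of size $L-3$, so that $X=0$. We give a winning strategy for the second player.

Call a branch \emph{long} if it is an uncolored copy of $P_L$. Initially there are five. A long branch has $x=0$ and $y=L$. Since $L$ is a power of two, each of its moves has difference $i\oplus(L-1-i)=L-1$. At all times, the heap and the branches that are not long have $x,y_\gamma<L$. We have just checked this for the initial state of the branch containing $p$, and every other such branch has fewer than $L$ unpainted vertices.

Let $c$ be the number of colors available at $r$. The second player maintains the following property before each turn of the first player:

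\smallskip
$(P)$: $X=0$, and the number of long branches is odd and at least $2c+1$.
\smallskip

This holds initially. If it holds with $c=0$, the position has value $0$ and we are done. Suppose that $c\geq1$. If the first player paints $r$, the value is at least $L$, because the number of long branches is odd. If the first player kills $r$, the value is the difference of that move, which is nonzero. The second player wins in both cases. Two kinds of moves remain.
\begin{itemize}
\item After a move in a long branch, the second player paints the root of another long branch with a color available at $r$. This restores $X=0$. The number of long branches has dropped by two, and $c$ has dropped by at least one.
\item After any other move, the heap and the branches that are not long form a sum of value $X\neq0$. The second player makes a move in this sum that restores $X=0$.
\end{itemize}
Both replies restore $(P)$, so the second player wins.
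\end{proof}

\section{Uncolored Trees}
\label{uncolored}

We do not know the value of the uncolored tree $R$. To make it cancel, we attach two copies of $R$ to a new hub, by different vertices.

\begin{prop}
\label{remove}
Let $R$ be any uncolored tree, let $r$ and $p$ be two of its vertices, and let $a\geq9$ be odd. In time polynomial in $|V(R)|+a$, one can build an uncolored tree $T$ that is in $\N$ if and only if $t(R,r)\oplus t(R,p)=a$.
\end{prop}

\begin{proof}
Let $K$ be the least power of two greater than $2(|V(R)|+a)$. The tree $T$ has a hub $h$ and the following branches:
\begin{itemize}
\item a copy of $R$ rooted at $r$, and a copy of $R$ rooted at $p$;
\item one $D_{a-2}$ and one $P_1$;
\item four further copies of each of $P_1,\ldots,P_K$, of $D_6,\ldots,D_{K-2}$, and of $D_2$, $D'_2$, $D'_3$, $D'_4$.
\end{itemize}
The two copies of $R$ have the same $x$. The branches $D_{a-2}$ and $P_1$ have $(x,y)=(1,a-1)$ and $(1,1)$. The groups of four cancel. Hence
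\[
X=0\qquad\text{and}\qquad Y=t(R,r)\oplus t(R,p)\oplus a.
\]

Throughout play every branch has $x<K$, so every difference is less than $K$. This is clear at the start. A branch other than $D_{K-2}$ has at most $K$ vertices, hence fewer than $K$ unpainted vertices after one move. The fork $D_{K-2}$ has fewer than $K$ unpainted vertices after two moves, and Proposition \ref{forkValues}(b) covers its first move.

By the table, there are at least four $d$-blockers for each $1\leq d<K$. Unless $d=K-2$, there are two kinds of $d$-blockers with different values of $w$. They are $P_d$ and $P_{d+1}$ for odd $d$, $D_2$ and $D'_2$ for $d=2$, $D'_3$ and $D'_4$ for $d=4$, and $D_d$ and $D_{d+1}$ for even $d$ with $6\leq d\leq K-4$.

If $Y=0$, the first player wins by painting $h$. Suppose that $Y\neq0$, so that painting $h$ loses. Painting a root tints $h$, and loses by Proposition \ref{block}(a). It remains to answer a first move, of difference $d$, that leaves $h$ free.

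The second player chooses a color $\gamma$ and a $d$-blocker $B$ such that $w(B)\neq W_\gamma$. If $d\neq K-2$, one of the two kinds of blockers will do. If $d=K-2$, the first move was in a branch $D_\ell$ with $\ell\geq6$, because paths have only odd differences and the remaining branches have fewer than $K/2$ vertices. For this branch, $y_1\neq y_2$:
\begin{itemize}
\item after a move at $v_i$, the two values are $A_2(i,b)\oplus(\ell-1-i)$ for $b=0,1$, and they have different parities;
\item after a move at a leaf of $\kappa$, they are $U_1(\ell)\geq5$ and, when painting $h$ kills $\kappa$, $1\oplus(\ell\bmod2)\leq1$.
\end{itemize}
All other branches are uncolored, so $W_1\neq W_2$, and one of the two colors will do.

The second player now paints the root of $B$ with $\bar\gamma$. This makes $X=0$ and leaves only $\gamma$ available at $h$. It also changes $w(B)$ to $0$, so the new $W$ is nonzero. Only two moves have been made, so every possible difference still has at least two blockers. By Proposition \ref{block}(b), the position is in $\PP$.
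\end{proof}

\begin{theorem}
\label{main}
Deciding the winner of \textsc{Proper $2$-coloring} on an uncolored tree is \cclass{PSPACE}-complete. This remains true for trees of pathwidth at most $3$ that become disjoint unions of paths and forks when three vertices are deleted.
\end{theorem}

\begin{proof}
A play has at most one move per vertex, so a depth-first search of the game tree uses polynomial space.

Given $(H,u_0)$, build the tree $R$ of Definition \ref{defR}, with its vertices $r$ and $p$. The number $a=(M+2)\oplus(L-3)$ is odd and satisfies $16\leq2M\leq a<4M$. Let $T$ be the tree given by Proposition \ref{remove}. Since $M=O(n^3)$, the construction takes polynomial time. By Propositions \ref{remove}, \ref{known} and \ref{geography},
\[
T\in\N\iff t(R,r)=M+2\iff (H,u_0)\in\PP.
\]
Hardness follows from \cite{FSU}, because \cclass{PSPACE} is closed under complement.

Deleting $h$ and the two copies of $r$ leaves paths and forks, which have pathwidth at most $1$. Adding a hub to a disjoint union of graphs raises the pathwidth by at most one. So $R$ has pathwidth at most $2$, and $T$ has pathwidth at most $3$.
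\end{proof}

\begin{open}
Our trees have three vertices of unbounded degree. Is \textsc{Proper $2$-coloring} still hard on uncolored trees of bounded degree? The case of caterpillars, raised in \cite{BBD}, is also not settled by Theorem \ref{main}.
\end{open}

\section{Proper k-colorings}
\label{moreColors}

If painted vertices are allowed, the gadget of \cite{BBD} carries Theorem \ref{main} to larger palettes.

\begin{corollary}
\label{painted}
For every fixed $k\geq2$, \textsc{Proper $k$-coloring} is \cclass{PSPACE}-complete on partly painted trees.
\end{corollary}

\begin{proof}
Attach $k-2$ leaves, painted $3,\ldots,k$, to each vertex of an uncolored tree. The resulting game is the two-color game on that tree.
\end{proof}

We can also keep the graph uncolored, at the cost of a larger treewidth.

\begin{theorem}
\label{allK}
For every fixed $k\geq1$, \textsc{Proper $k$-coloring} is \cclass{PSPACE}-complete on uncolored connected graphs of treewidth at most $3k$.
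\end{theorem}

\begin{proof}
Membership in \cclass{PSPACE} is as before. Given an uncolored tree $T$, let $Q$ be the graph on $V(T)\times\{1,2\}$ in which $(v,1)$ is adjacent to $(v,2)$, and $(u,c)$ is adjacent to $(v,c)$ for each edge $uv$ of $T$. Proper partial $2$-colorings of $T$ correspond to independent sets of $Q$. So the two-color game on $T$ is the one-color game on $Q$; let $g$ be its value. The graph $Q$ is built from a single edge by repeatedly gluing a $4$-cycle along an edge, so its treewidth is at most $2$.

Form $Q_k$ by replacing each vertex of $Q$ with a clique of size $k$, and joining two cliques completely when their vertices are adjacent. Its treewidth is at most $3k-1$. A clique that does not yet contain some color always has an unpainted vertex. Hence the colors do not interfere with one another, and the game on $Q_k$ is a sum of copies of the one-color game on $Q$, one for each color. If $k$ is odd, its value is $g$, and Theorem \ref{main} applies.

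If $k$ is even, add a vertex $z$ adjacent to all of $Q_k$. The treewidth is now at most $3k$. If $g=0$, the first player wins by painting $z$, which leaves $k-1$ copies of value $0$. If $g\neq0$, the second player groups the colors in pairs, and answers each move in $Q_k$ by playing the partner color in the same clique. Should the first player ever paint $z$, its color was unused, and so was the partner color. What remains is a sum of identical pairs and one untouched copy, of total value $g\neq0$, with the second player to move. Thus the new graph is in $\N$ exactly when $T$ is in $\PP$.
\end{proof}

For uncolored graphs, the treewidth in Theorem \ref{allK} has to grow linearly with $k$, unless $\cclass{P}=\cclass{PSPACE}$. This follows from known strategies for the game chromatic number. For forests we repeat the argument behind the bound of Faigle, Kern, Kierstead and Trotter \cite{FKKT}. For treewidth at most $\tau$, where $\tau\geq2$, we use a theorem of Zhu \cite{Zhu}: when two players alternately mark the vertices of such a graph, the first player can ensure that no unmarked vertex ever has more than $3\tau+1$ marked neighbors.

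\begin{prop}
\label{parity}
Let $G$ be an uncolored graph. Suppose that $G$ is a forest and $k\geq4$, or that $G$ has treewidth $\tau$ and $k\geq3\tau+3$. Then $G$ is an $\N$-position of \textsc{Proper $k$-coloring} if and only if it has an odd number of vertices.
\end{prop}

\begin{proof}
It suffices to show that either player can force all vertices to be painted.

In a forest, call an edge between a painted and an unpainted vertex a \emph{boundary edge}. Our player ensures that, after each of her moves, every component of unpainted vertices has at most two boundary edges. After the opponent's move, at most one component has three, and none has more. If one has three, she paints the median of their three unpainted ends. Otherwise she paints the unpainted end of a boundary edge, or any vertex if there is no boundary edge. Each new component has one new boundary edge and at most one old one. So no unpainted vertex ever has more than three painted neighbors.

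This also covers $\tau=1$, and $\tau=0$ is trivial. For $\tau\geq2$, she follows Zhu's strategy. If she moves second, she pretends that the opponent's first vertex is unmarked. Whenever the strategy calls for the ignored vertex, she counts it as marked, paints any unpainted vertex, and ignores that one instead. No unpainted vertex ever has more than $3\tau+2$ painted neighbors.
\end{proof}

\begin{open}
~\begin{itemize}
\item What is the complexity of \textsc{Proper $3$-coloring} on uncolored trees?
\item For a given $k\geq3$, what is the least treewidth at which the game on uncolored graphs is \cclass{PSPACE}-complete?
\end{itemize}
\end{open}

\section{Conclusions}

The hardness of \textsc{Proper $2$-coloring} requires neither cycles nor vertices painted in advance. Although the game is solved on paths, it is \cclass{PSPACE}-complete on uncolored trees of pathwidth at most three.

With more colors, painted vertices make a real difference. For each $k\geq4$, the game is \cclass{PSPACE}-complete on partly painted trees (Corollary \ref{painted}) and decided by parity on uncolored ones (Proposition \ref{parity}). For every $k$, uncolored graphs are decided by parity up to treewidth $k/3-1$, and they are hard at treewidth $3k$ (Theorem \ref{allK}). Among palettes of at least two colors, $k=3$ is the only one for which the complexity on uncolored trees is left open.

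\end{document}
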